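# CONJUGATE GRADIENT METHOD FOR HIGH ORDER DUAL-DUAL MIXED FORMULATIONS ON SIMPLICES, WITH NEARLY OPTIMAL COST IN THE POLYNOMIAL DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conjugate gradient method of Gatica and Heuer for dual-dual mixed discretizations of a uniformly elliptic Dirichlet problem. Their bound for the number of iterations covers lowest order elements in the plane. We treat Raviart–Thomas elements of any uniform degree $p$ on shape regular simplicial meshes in two and three dimensions. We construct preconditioners for which the number of iterations is bounded independently of $p$ and of the mesh size. In exact arithmetic, and given the elementwise moments of the coefficient, an iteration for $N$ unknowns costs $O(N\log^2(p+2))$ operations plus one application of a lowest order preconditioner. This count includes the set-up of all high order components.

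*Mathematics Subject Classification.* 65N30, 65N22, 65F10, 65Y20.

*Key words and phrases.* Dual-dual formulation, conjugate gradient method, $p$-version, simplicial meshes.

## 1. Introduction

If the gradient, the flux and the potential of a diffusion problem are approximated separately, the resulting linear system has a two-fold saddle point structure. Gatica and Heuer [19] applied the transformation of Bramble and Pasciak [9] twice to such a system and obtained a matrix to which the conjugate gradient (CG) method applies. The main theorem for their model problem [19, Theorem 3.3] bounds the number of iterations independently of the mesh size. It concerns lowest order elements on quasi-uniform planar meshes, and it takes a preconditioner for a cell-centered Laplacian as given.

The algebraic theory has since been developed in several ways [20, 26, 30], and lowest order preconditioners are well understood [27, 28]. For elements of degree $p$ in $d$ dimensions there is a second difficulty. An element carries about $p^d$ unknowns, so the cost of a step matters as much as the number of steps.

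On tensor product elements, fast solvers rely on sum factorization and sparse auxiliary problems [12, 25]. A cost of order $p^d$, up to logarithms, is known for rectangles [21]. On simplices, iteration bounds independent of $p$ are obtained from local problems on vertex patches; see [29] and, for mixed methods, [22]. With dense factorizations these need $O(p^{3d})$ operations per element for the set-up and $O(p^{2d})$ per step. Brubeck, Farrell, Kirby and Parker [13] reduce the work to $O(p^6)$ for $d=3$. Sparse bases [4] make elimination cheaper, but static condensation still leaves dense matrices of order $p^{d-1}$. To our knowledge, no solver on unstructured simplicial meshes has been proved to need only $p^d$ operations per element up to logarithms, set-up included.

We obtain such a solver by extending the theorem of Gatica and Heuer. Let $d\in\{2,3\}$, let the mesh be shape regular and the degree uniform, and let the coefficient be measurable and uniformly elliptic. Then the number of CG iterations is bounded independently of $p$ and the mesh size. Each iteration costs $O(p^d\log^2p)$ operations per element for $p\ge2$, together with one call to the lowest order preconditioner that [19] already requires. The constants depend on the ellipticity bounds. The operation counts refer to exact arithmetic, with the coefficient given by its moments.

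Two constructions lead to this result.

The first concerns the mass matrices. Raviart–Thomas fields are sums of lowest order fields multiplied by polynomials, cf. [3]. We show that this representation is $L^2$-stable uniformly in $p$, and that it reduces normal continuity to a diagonal problem on each face. For continuous elements, uniform mass matrix preconditioners were found in [2].

The second concerns the last Schur complement. By the liftings of [7, 17, 18], its inverse is equivalent to the $H^{-1}$ norm. That norm only has to be evaluated, so we never need a stable projection onto the polynomials on a simplex. We evaluate it by a multilevel sum, in the spirit of [10, 11, 24], on overlapping meshes of parallelepipeds. The sum has about $p^{2d}$ terms per element, but each of its $O(\log p)$ levels reduces to Kronecker products of Toeplitz and Hankel matrices of order $p+1$.

The paper is organized in two further sections. Section 2 recalls the transformation and the algebraic estimate of [19]. In Section 3 we describe the discretization and the preconditioners, and state the main result (Theorem 3.1). Its spectral part is proved in subsection 3.3 and its operation count in subsection 3.4.

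## 2. Transformed dual-dual systems

Consider the system

$$
\mathcal Ax:=\begin{pmatrix}A_1&B_1^*&0\\ B_1&0&B^*\\ 0&B&0\end{pmatrix}\begin{pmatrix}x_1\\x_2\\x_3\end{pmatrix}=\begin{pmatrix}f_1\\f_2\\f_3\end{pmatrix},\tag{2.1}
$$

where $A_1$ is symmetric positive definite and $B_1$, $B$ have full row rank. We write $\langle\cdot,\cdot\rangle$ for the Euclidean product and put

$$
S_1:=B_1A_1^{-1}B_1^*,\qquad S_2:=BS_1^{-1}B^*.
$$

Let $A_0$, $M_0$ be symmetric positive definite and let $\rho>0$. For $b=(b_1,b_2,b_3)$ define

$$
\mathcal Lb:=\big(\rho^{-1}y_1,\ M_0^{-1}y_2,\ b_3-BM_0^{-1}y_2\big),\qquad y_1:=A_0^{-1}b_1,\quad y_2:=B_1y_1-b_2 .
$$

The transformed system of [19] is obtained by applying $\mathcal L$ to (2.1). Its matrix is $\mathcal M:=\mathcal L\mathcal A$. With

$$
\mathcal M_1:=\begin{pmatrix}A_0^{-1}A_1&A_0^{-1}B_1^*\\ B_1A_0^{-1}(A_1-A_0)&B_1A_0^{-1}B_1^*\end{pmatrix},\qquad \mathcal M_0:=\begin{pmatrix}\rho I&0\\0&M_0\end{pmatrix},
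$$

the associated bilinear forms are

$$
[(x_1,x_2),(v_1,v_2)]_1:=\langle(A_1-A_0)x_1,v_1\rangle+\langle x_2,v_2\rangle,
$$

$$
[x,v]:=[(\mathcal M_1-\mathcal M_0)(x_1,x_2),(v_1,v_2)]_1+\langle x_3,v_3\rangle .
$$

For $0<t<1$ let

$$
\lambda^-(t):=\Big(1+\frac t2+\sqrt{t+\frac{t^2}4}\Big)^{-1},\qquad\lambda^+(t):=\frac{1+\sqrt t}{1-t}.
$$

We need two assumptions, in which matrices are compared as quadratic forms.

**(A1)** $\alpha_0A_1\le A_0\le\alpha_1A_1$ with $0<\alpha_0\le\alpha_1<1$.

**(A2)** $\beta_0\le\rho\le\beta_1$ and $\beta_0S_1\le M_0\le\beta_1S_1$ with $0<\beta_0\le\beta_1<\lambda^-(1-\alpha_0)$.

**Theorem 2.1** ([19, Theorem 2.3 and (2.10)]). *Assume* (A1) *and* (A2). *Put $\beta:=1-\beta_0/\lambda^+(1-\alpha_0)$ and $\tilde{\mathcal M}:=\operatorname{diag}(I,I,S_2)$. Then $[\cdot,\cdot]$ is an inner product, $\mathcal M$ is symmetric with respect to it, and*

$$
\lambda^-(\beta)\,[\tilde{\mathcal M}x,x]\le[\mathcal Mx,x]\le\lambda^+(\beta)\,[\tilde{\mathcal M}x,x]\qquad\text{for all }x .
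$$

We use the CG method in this inner product with a preconditioner $\mathcal P:=\operatorname{diag}(I,I,P)$. Our matrices $A_0$, $M_0$ and $P$ will be accessible only through their inverses. As in [9], this is enough.

**Lemma 2.2.** *A CG step can be performed with one application of $P^{-1}$ and a bounded number of vector operations and applications of $A_1$, $B_1$, $B_1^*$, $B$, $B^*$, $A_0^{-1}$, $M_0^{-1}$.*

*Proof.* We update the residual of (2.1) along with the iterate. Then every inner product in the algorithm has the form $[\mathcal Lb,v]$ with known $b$. Let $z:=\mathcal Lb$, $e:=A_1z_1+B_1^*z_2-b_1$ and $t:=A_0^{-1}e$. The definitions give

$$
[\mathcal Lb,v]=\langle A_1t-e,v_1\rangle+\langle B_1(t-z_1)+b_2,v_2\rangle+\langle z_3,v_3\rangle .\qquad\square
$$

We also use the identity behind the fictitious space lemma [23]. If $G$ is symmetric positive definite and $R$ is onto, then

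$$
\langle(RG^{-1}R^*)^{-1}x,x\rangle=\min\{\langle Gw,w\rangle:\ Rw=x\}.\tag{2.2}
$$

## 3. Application to a dual-dual method of arbitrary degree

### 3.1. The model problem and its discretization

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron. We consider

$$
-\operatorname{div}(\kappa\nabla u)=f_0\ \text{ in }\Omega,\qquad u=g_0\ \text{ on }\partial\Omega,
$$

with $f_0\in L^2(\Omega)$ and $g_0\in H^{1/2}(\partial\Omega)$. The tensor $\kappa$ is measurable and symmetric, and for some $0<\kappa_0\le\kappa_1$ it satisfies

$$
\kappa_0|\xi|^2\le\xi\cdot\kappa(x)\xi\le\kappa_1|\xi|^2\qquad\text{for all }\xi\in\mathbb R^d\text{ and almost all }x.\tag{3.1}
$$

We denote the $L^2$ product and norm by $(\cdot,\cdot)$ and $\|\cdot\|$, and put $\|f\|_{-1}:=\sup_{v\in H_0^1(\Omega)}(f,v)/\|\nabla v\|$.

Let $\mathcal T_h$ be a conforming simplicial mesh. The diameters $h_T$ and inradii $r_T$ of its elements satisfy $h_T\le\gamma r_T$. Quasi-uniformity is not assumed. For $p\ge0$ let $\mathbb P_p$ be the polynomials of total degree at most $p$, let $\mathcal{RT}_p:=\mathbb P_p^d+x\,\mathbb P_p$, and define

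$$
X_h:=\prod_{T}\mathcal{RT}_p(T),\qquad\Sigma_h:=X_h\cap H(\operatorname{div};\Omega),\qquad U_h:=\prod_T\mathbb P_p(T).
$$

The Galerkin scheme for the gradient $\theta\in X_h$, the flux $\sigma\in\Sigma_h$ and the potential $u\in U_h$ is (2.1) with

$$
\langle A_1\theta,\zeta\rangle:=(\kappa\theta,\zeta),\qquad\langle B_1\theta,\tau\rangle:=-(\theta,\tau),\qquad\langle B\tau,v\rangle:=-(\operatorname{div}\tau,v).
$$

The right-hand sides are $0$, $\tau\mapsto-\int_{\partial\Omega}g_0\,\tau\cdot\nu$ and $v\mapsto(f_0,v)$. For $p=0$ and $d=2$ this is the scheme of [19]. The total number $N$ of unknowns is of order $\#\mathcal T_h\,(p+1)^d$. We identify functions and functionals with their coefficient vectors; the CG iterates do not depend on the bases.

### 3.2. The preconditioners

**The first two blocks.** Let $F$ be a face of dimension $d-1$ with a fixed unit normal $\nu_F$, and let $\Omega_F$ be the union of the elements containing it. On such an element $T$, with vertex $a$ opposite to $F$ and height $h_{T,F}$, put $\phi_F:=\pm(x-a)/h_{T,F}$. The sign is chosen so that $\phi_F\cdot\nu_F=1$ on $F$. Outside $\Omega_F$ we set $\phi_F=0$.

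Let $W$ be the space of families $w=(w_F)_F$, where $w_F$ is a possibly discontinuous piecewise polynomial of degree at most $p$ on $\Omega_F$. Its norm is given by $\|w\|^2:=\sum_F\|w_F\|_{\Omega_F}^2$. Let $W^c$ be the subspace in which every $w_F$ is continuous, and let $\Pi$ be the orthogonal projection onto $W^c$. Define

$$
R:W\to X_h,\qquad Rw:=\sum_Fw_F\phi_F .
$$

The normal trace of $Rw$ on either side of $F$ is the trace of $w_F$ from that side. Hence

$$
Rw\in\Sigma_h\iff w\in W^c.\tag{3.2}
$$

For a functional $\ell$ let $R^\dagger\ell\in W$ be given by $(R^\dagger\ell,w)=\ell(Rw)$. We choose

$$
A_0^{-1}:=\frac{2c}{\kappa_0}RR^\dagger,\qquad M_0^{-1}:=3c\kappa_1\,R\,\Pi R^\dagger,\qquad\rho:=\frac13,\tag{3.3}
$$

where $c:=(d+1)(1+4\gamma)^2$. In $M_0^{-1}$ a functional on $\Sigma_h$ may be replaced by any extension to $X_h$, because of (3.2).

**The lowest order component.** For piecewise constant $u$, extended by zero, let

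$$
\|u\|_{1,h}^2:=\sum_F(\operatorname{diam}F)^{d-2}[\![u]\!]_F^2,
$$

where $[\![\cdot]\!]$ is the jump. We suppose that a symmetric matrix $P_0$ is given with

$$
c_0\|u\|_{1,h}^2\le\langle P_0u,u\rangle\le c_1\|u\|_{1,h}^2,\qquad c_0>0.\tag{3.4}
$$

In the setting of [19] this is the hypothesis that $P_0$ is spectrally equivalent to $BB^*$.

For a vertex $a$ let $\psi_a$ be its piecewise linear hat function, $\Omega_a$ the support of $\psi_a$, and $h_a:=\operatorname{diam}\Omega_a$. We put $Eu:=\sum_{a\in\Omega}\bar u_a\psi_a\in H_0^1(\Omega)$, where $\bar u_a$ is the mean of $u$ over $\Omega_a$.

**Overlapping meshes of parallelepipeds.** Let $n:=d(d+1)+1$. If $T$ has vertices $a,z_1,\dots,z_d$, then $\psi_{z_1},\dots,\psi_{z_d}$ are affine coordinates on $T$. The *boxes*

$$
\{x:\ i_k\le n\,\psi_{z_k}(x)\le i_k+1,\ k=1,\dots,d\},\qquad i\in\mathbb N_0^d,\quad|i|\le n-d,
$$

taken in these coordinates, are parallelepipeds contained in $T$.

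Let $\mathcal C_a$ be the collection of these boxes for all $T\ni a$. Two elements use the same coordinates on their common face, so $\mathcal C_a$ is a conforming mesh. It has boundedly many boxes, all shape regular and of diameter comparable to $h_a$. Let $D_a$ be the interior of their union. Taking $i_k=\lfloor n\psi_{z_k}(x)\rfloor$ shows that

$$
\{x\in\Omega:\ \psi_a(x)>d/n\}\subset D_a\subset\Omega_a.\tag{3.5}
$$

The mesh of level $j$ is obtained by cutting each box into $2^{jd}$ congruent cells. Let $\Phi_{a,j}$ be the set of its continuous, piecewise multilinear nodal functions for the nodes in $D_a$.

**The third block.** With $J:=\lceil2\log_2(p+1)\rceil$ we define, for $f\in U_h$,

$$
\begin{aligned}
\mathcal N(f):={}&\sup_{u\ne0}\frac{(f,Eu)^2}{\langle P_0u,u\rangle}+\sum_a\sum_{j=0}^J(2^{-j}h_a)^{2-d}\sum_{\varphi\in\Phi_{a,j}}(f,\varphi)^2\\
&+(p+1)^{-4}\sum_Th_T^2\|f\|_T^2 .
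\end{aligned}\tag{3.6}
$$

This is a positive definite quadratic form. We define the symmetric matrix $P$ by

$$
\langle P^{-1}\ell,\ell\rangle:=\mathcal N(f)\qquad\text{for }\ell=(f,\cdot),\ f\in U_h.\tag{3.7}
$$

### 3.3. Conjugate gradient method

**Theorem 3.1.** *Let $d\in\{2,3\}$ and $p\ge0$, let $\mathcal T_h$ be conforming with $h_T\le\gamma r_T$, and assume* (3.1) *and* (3.4). *Choose $A_0$, $M_0$, $\rho$ by* (3.3) *and $\mathcal P=\operatorname{diag}(I,I,P)$ by* (3.7).

(i) *The form $[\cdot,\cdot]$ is an inner product, $\mathcal M$ is symmetric with respect to it, and*

$$
\Lambda_0[\mathcal Px,x]\le[\mathcal Mx,x]\le\Lambda_1[\mathcal Px,x]\qquad\text{for all }x\in X_h\times\Sigma_h\times U_h .
$$

*The positive constants $\Lambda_0,\Lambda_1$ depend only on $\Omega,\gamma,\kappa_0,\kappa_1,c_0,c_1$. In particular, for $0<\varepsilon\le1/2$, the preconditioned CG method reduces the error in the norm $[\mathcal M\cdot,\cdot]^{1/2}$ by the factor $\varepsilon$ in $O(\log(1/\varepsilon))$ steps, uniformly in $p$ and in the mesh size.*

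(ii) *Suppose that the moments of $\kappa$ up to degree $2p+2$, which determine $A_1$, are given on each element. Then a step takes one application of $P_0^{-1}$ and $O(N\log^2(p+2))$ further operations in exact arithmetic. The constant depends only on $\gamma$ and $d$, and no precomputation is needed apart from that for $P_0$.*

The proof of (i) rests on five lemmas. We write $\lesssim$ and $\simeq$ for estimates with constants depending only on $\Omega,\gamma,c_0,c_1$. Let $Z_k(T)$ be the $L^2$-orthogonal complement of $\mathbb P_{k-1}(T)$ in $\mathbb P_k(T)$, and let $Q_k$ be the orthogonal projection onto it.

The first lemma shows that the leading part of a divergence obeys an inverse inequality with the factor $k$, instead of $k^2$.

**Lemma 3.2.** *For $\tau\in\mathbb P_{k+1}(T)^d$ we have $\|Q_k\operatorname{div}\tau\|_T\le(2k+d+1)\,r_T^{-1}\|\tau\|_T$.*

*Proof.* Let $x_T$ be the incenter, so that $(x-x_T)\cdot\nu=r_T$ on $\partial T$. For $g\in Z_k(T)$, Euler's identity gives $(x-x_T)\cdot\nabla g-kg\in\mathbb P_{k-1}$. Therefore

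$$
r_T\|g\|_{\partial T}^2=\int_T\operatorname{div}\big((x-x_T)g^2\big)=(2k+d)\|g\|_T^2.\tag{3.8}
$$

Let $\tau':=Q_{k+1}\tau$, taken componentwise. Then $\operatorname{div}(\tau-\tau')\in\mathbb P_{k-1}$ and $(\tau',\nabla g)_T=0$. Using (3.8) for $g$ and for the components of $\tau'$, we obtain

$$
(\operatorname{div}\tau,g)_T=\int_{\partial T}\tau'\cdot\nu\,g\le r_T^{-1}\sqrt{(2k+d)(2k+d+2)}\;\|\tau\|_T\|g\|_T.\qquad\square
$$

Every $\tau\in\mathcal{RT}_k(T)$ can be written as

$$
\tau=\chi+(x-x_T)g,\qquad\chi\in\mathbb P_k^d,\quad g\in Z_k(T),\qquad\text{and then}\quad Q_k\operatorname{div}\tau=(k+d)g.\tag{3.9}
$$

**Lemma 3.3.** *The map $R$ is onto, and every $\theta\in X_h$ satisfies*

$$
c^{-1}\|\theta\|^2\le\min\{\|w\|^2:\ Rw=\theta\}\le c\,\|\theta\|^2 .
$$

*Proof.* Since $|\phi_F|\le\gamma$, we have $\|Rw\|^2\le(d+1)\gamma^2\|w\|^2$. This gives the lower bound.

For the upper bound, write $\theta|_T=\chi+(x-x_T)g$ as in (3.9) with $k=p$. By Lemma 3.2,

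$$
\|g\|_T\le\frac{2p+d+1}{(p+d)\,r_T}\|\theta\|_T\le\frac2{r_T}\|\theta\|_T,\qquad\text{hence}\quad\|\chi\|_T\le(1+2\gamma)\|\theta\|_T .
$$

Summing over the vertices $a$ of $T$, we have the identities

$$
x-x_T=\sum_a\psi_a(x_T)(x-a),\qquad\chi=-\sum_a(\nabla\psi_a\cdot\chi)(x-a).
$$

Thus $\theta|_T=\sum_Fw_F\phi_F$ with

$$
w_F|_T:=\pm h_{T,F}\big(\psi_a(x_T)\,g-\nabla\psi_a\cdot\chi\big)\in\mathbb P_p(T),
$$

where $F$ is opposite to $a$. As $h_{T,F}|\nabla\psi_a|=1$, it follows that $\|w_F\|_T\le h_T\|g\|_T+\|\chi\|_T\le(1+4\gamma)\|\theta\|_T$. $\square$

We next use a theorem of Ern, Smears and Vohralík [17], which builds on [7, 18]. This is the only place where $d\le3$ is needed.

**(L)** *Let $k\ge1$, and let $f$ be a piecewise polynomial of degree at most $k-1$ on $\mathcal T_h$. There is a piecewise $\mathcal{RT}_k$ field $\tau\in H(\operatorname{div};\Omega)$ with $\operatorname{div}\tau=f$ and $\|\tau\|\lesssim\|f\|_{-1}$, uniformly in $k$.*

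We need this statement without the loss of one degree. Estimates of that kind also appear in [15]. Here we deduce it from (L) and Lemma 3.2.

**Lemma 3.4.** *For $f\in U_h$,*

$$
\min\{\|\tau\|:\ \tau\in\Sigma_h,\ \operatorname{div}\tau=f\}\simeq\|f\|_{-1}.
$$

*Proof.* Integration by parts gives $\|\operatorname{div}\tau\|_{-1}\le\|\tau\|$, which is the lower bound.

Let $\tau^1$ be the field provided by (L) for $k=p+1$. If $p=0$, the lowest order Raviart–Thomas interpolant of $\tau^1$ has divergence $f$. By scaling, its norm is $\lesssim\|\tau^1\|$, and we are done.

Now let $p\ge1$. Since $\operatorname{div}\tau^1$ has degree $p$, (3.9) shows that $\tau^1|_T\in\mathbb P_{p+1}^d$. By Lemma 3.2, $g:=Q_p(f|_T)$ satisfies

$$
\|g\|_T\lesssim p\,h_T^{-1}\|\tau^1\|_T.\tag{3.10}
$$

We lift $g$ with the Legendre operator of the simplex, cf. [8]. Summing over the edges and the vertices of $T$, put

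$$
K:=\sum_{\{a,z\}}\psi_a\psi_z\,(a-z)(a-z)^T=\sum_a\psi_a\,aa^T-xx^T .
$$

The first expression shows that $0\le K\le h_T^2I$ in $T$ and $K\nu=0$ on $\partial T$. The second shows that, for $v\in\mathbb P_k$,

$$
K\nabla v\in\mathcal{RT}_k,\qquad\operatorname{div}(K\nabla v)+k(k+d)v\in\mathbb P_{k-1}.
$$

The operator $v\mapsto\operatorname{div}(K\nabla v)$ is symmetric in $L^2(T)$ and preserves $\mathbb P_{p-1}$ and $\mathbb P_p$. It therefore preserves $Z_p(T)$, and $\operatorname{div}(K\nabla g)=-p(p+d)g$.

Define $b|_T:=-K\nabla g/(p(p+d))$. Then $b\in\Sigma_h$, $\operatorname{div}b|_T=g$, and by (3.10)

$$
\|b\|_T^2\le\frac{h_T^2\,(K\nabla g,\nabla g)_T}{p^2(p+d)^2}=\frac{h_T^2\|g\|_T^2}{p(p+d)}\lesssim\|\tau^1\|_T^2 .
$$

The function $f-\operatorname{div}b$ has degree at most $p-1$, and

$$
\|f-\operatorname{div}b\|_{-1}\le\|f\|_{-1}+\|b\|\lesssim\|f\|_{-1}.
$$

We apply (L) to it with $k=p$ and add $b$ to the resulting field. $\square$

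The next lemma is the classical multilevel norm equivalence [11, 24]. We include a proof because $D_a$ has a staircase boundary. Put

$$
V_a:=\{v\in H_0^1(\Omega):\ v=0\text{ outside }D_a\},\qquad\|f\|_{-1,a}:=\sup_{v\in V_a}\frac{(f,v)}{\|\nabla v\|}.
$$

Let $\mathcal N_a(f)$ be the contribution of the vertex $a$ to the second term in (3.6).

**Lemma 3.5.** *For $f\in L^2(\Omega)$,*

$$
\mathcal N_a(f)\lesssim\|f\|_{-1,a}^2\lesssim\mathcal N_a(f)+4^{-J}h_a^2\|f\|_{D_a}^2 .
$$

*Proof.* Write $h_j:=2^{-j}h_a$ and $V_j:=\operatorname{span}\Phi_{a,j}$. These are nested subspaces of $V_a$, and

$$
\Big\|\sum_{\varphi\in\Phi_{a,j}}t_\varphi\varphi\Big\|^2\simeq h_j^d\sum_\varphi t_\varphi^2.\tag{3.11}
$$

*First inequality.* Let $v_i\in V_i$, $v_j\in V_j$ and $i\le j$. Integration by parts on the cells of level $i$, followed by inverse estimates, gives

$$
|(\nabla v_i,\nabla v_j)|\lesssim\big(h_i^{-2}+h_i^{-3/2}h_j^{-1/2}\big)\|v_i\|\|v_j\|\lesssim2^{-(j-i)/2}\,\frac{\|v_i\|}{h_i}\,\frac{\|v_j\|}{h_j}.
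$$

Hence $\|\nabla\sum_jv_j\|^2\lesssim\sum_jh_j^{-2}\|v_j\|^2$. With $v_j:=h_j^{2-d}\sum_\varphi(f,\varphi)\varphi$ and (3.11) we find

$$
\mathcal N_a(f)=\Big(f,\sum_{j\le J}v_j\Big)\lesssim\|f\|_{-1,a}\,\mathcal N_a(f)^{1/2}.
$$

*Second inequality.* Let $v\in V_a$, and let $\pi_jv$ be its $L^2$ projection onto the discontinuous, piecewise multilinear functions of level $j$.

On a box $C\in\mathcal C_a$, subtract the mean of $v$ and extend the result to $\tilde v\in H^1(\mathbb R^d)$ with $\|\nabla\tilde v\|\lesssim\|\nabla v\|_C$. Split $\tilde v$ at the frequency $h_j^{-1}$, and use the second order approximation property of $\pi_j$ for the low frequencies. With $\mathcal F$ the Fourier transform, this yields

$$
\|v-\pi_jv\|_C^2\lesssim\int\min(1,h_j^4|\xi|^4)\,|\mathcal F\tilde v(\xi)|^2\,d\xi .
$$

Since $\sum_jh_j^{-2}\min(1,h_j^4|\xi|^4)\lesssim|\xi|^2$, we obtain

$$
\sum_{j\ge0}h_j^{-2}\|v-\pi_jv\|^2\lesssim\|\nabla v\|^2.\tag{3.12}
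$$

Define $v_j\in V_j$ by taking, at each node in $D_a$, the value of $\pi_jv$ from one adjacent cell. Extend $\pi_jv$ by zero, and let $\Gamma_j$ be the union of the facets of level $j$. At a node $y$, the difference between $v_j(y)$ and the value of $\pi_jv$ from any adjacent cell is a sum of boundedly many jumps at $y$. Indeed, a generic path near $y$ leads from that cell to the selected cell, or to the exterior if $y\in\partial D_a$, and it crosses only facets. By scaling,

$$
\|\pi_jv-v_j\|\lesssim h_j^{1/2}\,\|[\![\pi_jv]\!]\|_{\Gamma_j}.
$$

The function $v$ has no jumps. For $i\ge j$, the one-sided traces of $v-\pi_iv$ on $\Gamma_j$ have norm $\lesssim h_i^{1/2}\|\nabla v\|$, which tends to zero. Hence

$$
[\![\pi_jv]\!]=-\sum_{i\ge j}[\![\pi_{i+1}v-\pi_iv]\!]\qquad\text{on }\Gamma_j.
$$

The inverse trace inequality and $\|\pi_{i+1}v-\pi_iv\|\le\|v-\pi_iv\|$ now give

$$
h_j^{-1}\|\pi_jv-v_j\|\lesssim\sum_{i\ge j}2^{-(i-j)/2}\,h_i^{-1}\|v-\pi_iv\| .
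$$

By Young's inequality and (3.12), $\sum_jh_j^{-2}\|v-v_j\|^2\lesssim\|\nabla v\|^2$. Friedrichs' inequality gives $\|v\|\lesssim h_a\|\nabla v\|$. With $v_{-1}:=0$, the decomposition

$$
v=\sum_{j=0}^J(v_j-v_{j-1})+(v-v_J)
$$

therefore satisfies

$$
\sum_{j=0}^Jh_j^{-2}\|v_j-v_{j-1}\|^2+h_J^{-2}\|v-v_J\|^2\lesssim\|\nabla v\|^2 .
$$

We test with $f$ and conclude by (3.11) and the Cauchy–Schwarz inequality. $\square$

**Lemma 3.6.** *For $f\in U_h$ we have $\mathcal N(f)\simeq\|f\|_{-1}^2$.*

*Proof.* We use the standard estimates for Clément's operator [14] and for element means. First, $\|\nabla Eu\|\lesssim\|u\|_{1,h}$ for piecewise constant $u$. Second, if $u$ consists of the element means of $v\in H_0^1(\Omega)$, then

$$
\|u\|_{1,h}^2+\sum_Th_T^{-2}\|v-Eu\|_T^2\lesssim\|\nabla v\|^2.\tag{3.13}
$$

*Upper bound.* The first of these estimates bounds the first term of (3.6).

Let $z_a\in V_a$ be the Riesz representative of $f$. At most $d+1$ of the sets $D_a$ meet the interior of a given element, so

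$$
\sum_a\|f\|_{-1,a}^2=\Big(f,\sum_az_a\Big)\le\|f\|_{-1}\Big((d+1)\sum_a\|f\|_{-1,a}^2\Big)^{1/2}.
$$

Together with Lemma 3.5 this bounds the second term.

For the third term, write $f=\operatorname{div}\tau$ as in Lemma 3.4 and use the usual inverse inequality $\|\operatorname{div}\tau\|_T\lesssim(p+1)^2h_T^{-1}\|\tau\|_T$.

*Lower bound.* By the choice of $n$ we can fix $\delta$ with $d/n<\delta<1/(d+1)$. Put

$$
\chi_a:=\frac{(\psi_a-\delta)_+}{\sum_z(\psi_z-\delta)_+}.
$$

The denominator is at least $1-(d+1)\delta>0$. Hence the $\chi_a$ form a partition of unity with $|\nabla\chi_a|\lesssim h_a^{-1}$.

Let $v$ and $u$ be as in (3.13), and put $v_a:=\chi_a(v-Eu)$. Then $v_a\in V_a$ by (3.5), and

$$
v=Eu+\sum_av_a,\qquad\langle P_0u,u\rangle+\sum_a\|\nabla v_a\|^2\lesssim\|\nabla v\|^2 .
$$

By the Cauchy–Schwarz inequality,

$$
\|f\|_{-1}^2\lesssim\sup_{u\ne0}\frac{(f,Eu)^2}{\langle P_0u,u\rangle}+\sum_a\|f\|_{-1,a}^2 .
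$$

Lemma 3.5 and $4^{-J}\le(p+1)^{-4}$ finish the proof. $\square$

*Proof of Theorem 3.1(i).* The matrix $B_1$ has full row rank because $\Sigma_h\subset X_h$, and $B$ has full row rank by Lemma 3.4. We have

$$
\langle S_1\sigma,\sigma\rangle=\sup_{\theta\in X_h}\frac{(\sigma,\theta)^2}{(\kappa\theta,\theta)},
$$

and $\theta=\sigma$ is admissible. Therefore

$$
\kappa_1^{-1}\|\sigma\|^2\le\langle S_1\sigma,\sigma\rangle\le\kappa_0^{-1}\|\sigma\|^2.\tag{3.14}
$$

By (2.2) and (3.2),

$$
\langle A_0\theta,\theta\rangle=\frac{\kappa_0}{2c}\min_{Rw=\theta}\|w\|^2,\qquad\langle M_0\sigma,\sigma\rangle=\frac1{3c\kappa_1}\min_{Rw=\sigma}\|w\|^2 .
$$

Lemma 3.3 thus gives the matrix inequalities in (A1) and (A2) with

$$
\alpha_0=\frac{\kappa_0}{2c^2\kappa_1},\qquad\alpha_1=\frac12,\qquad\beta_0=\frac{\kappa_0}{3c^2\kappa_1},\qquad\beta_1=\rho=\frac13 .
$$

Since $\lambda^-(t)>(3-\sqrt5)/2>1/3$ for $0<t<1$, Theorem 2.1 applies.

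For $\ell=(f,\cdot)$, identity (2.2) shows that

$$
\langle S_2^{-1}\ell,\ell\rangle=\min\{\langle S_1\tau,\tau\rangle:\ \tau\in\Sigma_h,\ -\operatorname{div}\tau=f\}.
$$

From (3.14) and Lemmas 3.4 and 3.6 we conclude that $\kappa_0P\lesssim S_2\lesssim\kappa_1P$. The forms $[\tilde{\mathcal M}x,x]$ and $[\mathcal Px,x]$ differ only in their last terms, $\langle S_2x_3,x_3\rangle$ and $\langle Px_3,x_3\rangle$. This proves the spectral equivalence. The bound for the number of steps follows from the usual CG estimate. $\square$

### 3.4. Operation counts

We count exact arithmetic operations, with square roots and roots of unity available. Let $q:=p+2$. A polynomial is stored by its monomial coefficients in affine coordinates of the element, and a functional by its values on these monomials.

A linear map is called *fast* if it can be applied in $O(q^d\log^2q)$ operations per element, including the computation of its coefficients. All algorithms below are linear in the input vector. By the transposition principle [5], their transposes are fast as well.

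We use the following one-dimensional facts.

- Toeplitz and Hankel products, division of power series, and Taylor shifts [1] of length $O(q)$ cost $O(q\log q)$ operations.
- An expansion of length $O(q)$ in orthogonal polynomials with a given three-term recurrence can be converted to monomials in $O(q\log^2q)$ operations [6].

Let $L_m^{(\omega)}$ be the orthonormal Jacobi polynomials for the weight $s^\omega$ on $[0,1]$. They satisfy $L_m^{(\omega)}(1)^2=2m+\omega+1$.

**Lemma 3.7.** *The following maps on polynomials of degree less than $q$ are fast:*

(a) *differentiation, multiplication by an affine function, invertible affine substitution, and restriction to a face;*

(b) *multiplication by the mass matrix of an element or a face, and by the $\kappa$-weighted mass matrix of an element;*

(c) *conversion to and from an orthonormal basis adapted to the spaces $Z_k$, and hence inversion of the unweighted mass matrices;*

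(d) *the projection $\Pi$.*

*Proof.* (a) The first two maps are sparse. An invertible affine substitution is a product of boundedly many permutations, scalings, translations of one variable, and shears. A translation or a shear consists of $O(q^{d-1})$ Taylor shifts. A restriction is a substitution followed by setting one variable to zero.

(b) The entries of these matrices are moments indexed by sums of multi-indices. The product is therefore a convolution of arrays of size $O(q^d)$. The unweighted moments are explicit, and those of $\kappa$ are given.

(c) We use Dubiner's basis [16]. On the simplex $0\le x_1\le\dots\le x_d\le1$ put $x_k=s_ks_{k+1}\cdots s_d$. The Jacobian is $\prod_ks_k^{k-1}$. The monomials in $x$ are the products $\prod_ks_k^{m_k}$ with $m_1\le\dots\le m_d$. With $n_k:=i_1+\dots+i_k$ and $n_0:=0$, the orthonormal basis is

$$
\prod_{k=1}^ds_k^{\,n_{k-1}}\,L_{i_k}^{(2n_{k-1}+k-1)}(s_k)\in Z_{n_d},\qquad i\in\mathbb N_0^d .
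$$

To expand a linear combination in monomials, replace the index $i_k$ by $m_k$ for $k=d,\dots,1$ in turn, keeping the other indices fixed. Each stage consists of $O(q^{d-1})$ one-dimensional conversions.

Let $Y$ be the resulting map and $G$ the mass matrix. Then $Y^*GY=I$, so $Y^{-1}=Y^*G$ and $G^{-1}=YY^*$ are fast. Faces are treated in the same way.

(d) The projection acts on each $w_F$ separately, and it is the identity for boundary faces. For $F=T\cap T'$ it equals $I-\mathcal J^*(\mathcal J\mathcal J^*)^{-1}\mathcal J$, where $\mathcal Jw_F:=[\![w_F]\!]\in\mathbb P_p(F)$ and the adjoint is taken in $L^2$. We compute $\mathcal J\mathcal J^*$ as in [32].

Parametrize $T$ by $x=a+s(y-a)$ with $y\in F$, so that $dx=h_{T,F}\,s^{d-1}ds\,dy$. Let $g$ run through orthonormal bases of the spaces $Z_k(F)$. Then the functions

$$
h_{T,F}^{-1/2}\,g(y)\,s^kL_m^{(2k+d-1)}(s),\qquad k+m\le p,
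$$

form an orthonormal basis of $\mathbb P_p(T)$. Their traces on $F$ are multiples of $g$, and

$$
\sum_{m=0}^{p-k}(2m+2k+d)=(p-k+1)(p+k+d).
$$

Hence $\mathcal J\mathcal J^*$ acts on $Z_k(F)$ as multiplication by

$$
(p-k+1)(p+k+d)\big(h_{T,F}^{-1}+h_{T',F}^{-1}\big).
$$

The assertion now follows from (a)–(c). $\square$

*Proof of Theorem 3.1(ii).* We store members of $X_h$ and $\Sigma_h$ elementwise in $\mathbb P_{p+1}^d$, and functionals on these spaces by arbitrary extensions. No global basis is needed. By Lemma 3.7, the operators $A_1$, $B_1$, $B$, their transposes, $A_0^{-1}$ and $M_0^{-1}$ are fast. In view of Lemma 2.2 it remains to treat $P^{-1}$.

The passage from $\ell$ to $f$ in (3.7) is fast, so it suffices to apply the matrix of the form $\mathcal N$. Its first term needs the moments $(f,\psi_a)$, some sparse maps, and one application of $P_0^{-1}$. Its last term is a scaled mass matrix.

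For the second term fix $a$ and $j$, and put $m:=2^j$ and $\eta(t):=(1-|t|)_+$. Every node of level $j$ in $D_a$ lies in the relative interior of exactly one face $e$ of the mesh $\mathcal C_a$, of some dimension $k\in\{0,\dots,d\}$. The whole relative interior of $e$ then lies in $D_a$. There are boundedly many such faces.

Parametrize $e$ affinely by $y\in[0,1]^k$. Parametrize each box $C\supset e$ affinely by $(y,y')\in[0,1]^k\times[0,1]^{d-k}$, in such a way that $y'=0$ gives the chosen parametrization of $e$. The nodes in the relative interior of $e$ are $y=i/m$ with $i\in\{1,\dots,m-1\}^k$. For the corresponding nodal functions,

$$
(f,\varphi_i)=\int_{[0,1]^k}g_e(y)\prod_{l=1}^k\eta(my_l-i_l)\,dy,
$$

where

$$
g_e(y):=\sum_{C\supset e}|C|\int_{[0,1]^{d-k}}f|_C(y,y')\prod_{l=1}^{d-k}\eta(my'_l)\,dy' .
$$

The function $g_e$ is a polynomial of degree at most $p$. The substitutions $f\mapsto f|_C$ are fast and are the same for all levels. After them, $g_e$ is obtained in $O(q^d)$ operations from

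$$
\int_0^1t^r\eta(mt)\,dt=\frac{m^{-r-1}}{(r+1)(r+2)}.
$$

Let $G_m$ be the matrix, of order $p+1$, of the one-dimensional form

$$
g\mapsto\sum_{i=1}^{m-1}\Big(\int_0^1g(t)\,\eta(mt-i)\,dt\Big)^2 .
$$

Then

$$
\sum_i(f,\varphi_i)^2=\langle G_m^{\otimes k}g_e,g_e\rangle.\tag{3.15}
$$

We factor $G_m=V_m^*H_mV_m$. Here $V_m$ maps $g$ to the polynomial $t\mapsto\int g(t+s)\,\eta(ms)\,ds$, and $H_m$ represents the sum of squares over the points $i/m$. In the monomial basis,

$$
(V_m)_{rr'}=\binom{r'}r\int s^{\,r'-r}\eta(ms)\,ds\quad(r\le r'),\qquad(H_m)_{rr'}=\sum_{i=1}^{m-1}(i/m)^{r+r'},
$$

and $(V_m)_{rr'}=0$ for $r>r'$.

Up to diagonal scalings by factorials, $V_m$ is a Toeplitz matrix with explicit entries. The matrix $H_m$ is of Hankel type. Its entries are obtained by one division of power series from

$$
\sum_{r\ge0}\frac{t^r}{r!}\sum_{i=1}^{m-1}(i/m)^r=\frac{e^t-e^{t/m}}{e^{t/m}-1}.
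$$

So $G_m$ can be set up and applied in $O(q\log q)$ operations, whatever the size of $m$. The Kronecker product in (3.15) then costs $O(q^d\log q)$ operations.

There are $J+1=O(\log q)$ levels and $O(\#\mathcal T_h)$ vertices. The total is $O(\#\mathcal T_h\,q^d\log^2q)=O(N\log^2q)$. $\square$

The matrix of $\|\cdot\|_{1,h}^2$ is symmetric and diagonally dominant. On any mesh, the randomized construction of Spielman and Teng [31] therefore supplies $P_0^{-1}$ at a cost that is nearly linear in $\#\mathcal T_h$.

If no global preconditioner is used, we obtain the following counterpart of [19, Corollary 3.5].

**Corollary 3.8.** *Under the assumptions of Theorem 3.1 on $d$, the mesh and $\kappa$, let $\mathcal T_h$ in addition be quasi-uniform of size $h$. Replace $P_0$ by the diagonal of the matrix of $\|\cdot\|_{1,h}^2$. Then $O(h^{-1}\log(1/\varepsilon))$ CG steps suffice, uniformly in $p$. Given the moments of $\kappa$, each step costs $O(N\log^2(p+2))$ operations.*

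*Proof.* Now $\langle P_0u,u\rangle\simeq h^{-2}\|u\|^2$. The discrete Friedrichs inequality gives

$$
h^2\langle P_0u,u\rangle\lesssim\|u\|_{1,h}^2\lesssim\langle P_0u,u\rangle .
$$

Comparison with Lemma 3.6 for the exact matrix yields $h^2\|f\|_{-1}^2\lesssim\mathcal N(f)\lesssim\|f\|_{-1}^2$. The proof of Theorem 3.1 then gives $\Lambda_1/\Lambda_0=O(h^{-2})$, with the same operation count. $\square$

The spectral estimates are independent of the basis, and monomials were used only to count operations. We have not analyzed rounding errors, nor have we tried to reduce the constants, which include $\binom nd$ boxes for each vertex of each element. Theorem 3.1(ii) is thus a statement on arithmetic complexity and makes no claim about a floating point implementation.
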